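\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Global Optimality for the Nonlinear Spectral
Training of Generalized Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a neural network is a non-convex problem, and few algorithms provably
solve it. Gautier, Nguyen and Hein showed that, for generalized polynomial
networks with nonnegative weights, a nonlinear power iteration converges linearly
to the unique global optimum whenever an explicit matrix has spectral radius below
one. We prove their theorem, with the same hypothesis and the same rate, without
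second derivatives and without a fixed point theorem. The iteration can be written
with no subtraction, so its contraction constants can be read off from its formula.
The proof also shows that the number of classes can be removed from the hypothesis,
and it applies to any number of hidden layers.
\end{abstract}

\section{Introduction}

Neural networks are usually trained by local methods, which need not find a global
optimum. Gautier, Nguyen and Hein \cite{GNH} (see also \cite{NGH}) found a class of
networks for which a simple iteration does find it, under a condition that can be
tested before training. Their proof first excludes maximizers on the boundary and
identifies critical points with fixed points by Lagrange multipliers. It then builds
a complete weighted Thompson metric in order to apply Banach's theorem. Most of the
work goes into the Lipschitz constant. A mean value argument in logarithmic
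coordinates reduces it to the Jacobian of the iteration, the Jacobian is bounded
through the Hessian of the objective, and that Hessian through the Hessians of the
loss and of the network. In the full version this takes seven lemmas, a proposition
and two intermediate theorems.

Related work has developed the abstract part of this argument. Gautier and Tudisco
\cite[Theorem 4.2]{GT} prove a fixed point theorem for maps with a Lipschitz matrix,
which leaves that matrix to be found. For order-preserving multi-homogeneous maps,
Gautier, Tudisco and Hein \cite[Lemma 3.2]{GTH} find it by comparing two points
directly. Because of the softmax, however, the gradient in our problem is in general
neither order-preserving nor multi-homogeneous. Sittoni and Tudisco \cite{ST} treat
subhomogeneous maps, defined by a bound on the Jacobian, and give rules for their
composition and normalization. We know of no earlier proof of the theorem of
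\cite{GNH} that avoids the Hessian estimates.

Our observation is that a direct comparison of two points works here too. The
iteration is built from sums, products, quotients, powers and exponentials of
nonnegative numbers, so one can follow a relative perturbation of the weights
through its formula. The rules for doing so are those of Olver's relative precision
in rounding error analysis \cite{Olver}, and they produce exactly the constants of
\cite{GNH}. The fixed point need not be constructed, since every maximizer is one.
For this we use the known description of a power step as the maximization of the
linearized objective, see e.g.\ \cite{LT}. From \cite{GNH} we keep the ideas of
comparing weights by their ratios and of balancing the layers with a Perron vector.
The proof uses no result of these papers. Beyond calculus, it needs only H\"older's
inequality and Perron's theorem on positive matrices.

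\section{Main result}

We recall the setting of \cite{GNH}. Write $[K]=\{1,\dots,K\}$, $\R_+=[0,\infty)$ and
$p'=p/(p-1)$. Norms of matrices, powers of vectors and inequalities between vectors
are entrywise. The weights are
$z=(w,u)\in V_+=\R_+^{K\times n_1}\times\R_+^{n_1\times d}$, and $w_1,\dots,w_K$ are
the rows of $w$. The network and the loss are
\[
f_r(x)=\sum_{l=1}^{n_1}w_{rl}\,(ux)_l^{\alpha_l}\quad(r\in[K]),\qquad
L\big(y,f(x)\big)=-f_y(x)+\log\sum_{j=1}^K e^{f_j(x)}.
\]
Given training data $(x^i,y_i)$, $i\in[n]$, and $\epsilon>0$, the task is to maximize
\begin{equation}\label{eq:Phi}
\Phi(z)=\frac1n\sum_{i=1}^n\Big[-L\big(y_i,f(x^i)\big)+\sum_{r=1}^K f_r(x^i)\Big]
+\epsilon\Big(\sum_{r,l}w_{rl}+\sum_{l,m}u_{lm}\Big)
\end{equation}
over
\[
S_+=\{z\in V_+ : \norm{u}_{p_u}=\rho_u,\ \norm{w_r}_{p_w}=\rho_w\text{ for all }r\in[K]\}.
\]
Let $S_{++}$ consist of the points of $S_+$ whose entries are all positive. The
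gradient of $\Phi$ is positive on $V_+$, see \eqref{eq:grad} below. With
$P_p(g)=g^{p'-1}/\norm{g^{p'-1}}_p$ for a positive vector or matrix $g$, the nonlinear
spectral method iterates the map $G^\Phi\colon S_+\to S_{++}$,
\begin{equation}\label{eq:G}
G^\Phi=\big(\rho_wP_{p_w}(\nabla_{w_1}\Phi),\dots,\rho_wP_{p_w}(\nabla_{w_K}\Phi),\,
\rho_uP_{p_u}(\nabla_u\Phi)\big).
\end{equation}
We write $\rho(\cdot)$ for the spectral radius. The following is
\cite[Theorem 1]{GNH}, except for the last sentence, which is an addition.

\begin{thm}\label{thm:main}
Let $(x^i,y_i)\in\R_+^d\times[K]$ for $i\in[n]$, $p_w,p_u\in(1,\infty)$,
$\rho_w,\rho_u>0$ and $\alpha\in[1,\infty)^{n_1}$. Put $a=\norm{\alpha}_\infty$ and let
$\rho_x,\xi_1,\xi_2>0$ be given by
\[
\rho_x=\max_{i\in[n]}\norm{x^i}_1,\qquad
\xi_1=\rho_w\sum_{l=1}^{n_1}(\rho_u\rho_x)^{\alpha_l},\qquad
\xi_2=\rho_w\sum_{l=1}^{n_1}\alpha_l(\rho_u\rho_x)^{\alpha_l}.
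\]
Let $A$ be the positive $(K+1)\times(K+1)$ matrix with entries, for $l,m\in[K]$,
\[
\begin{aligned}
A_{l,m}&=4(p_w'-1)\xi_1, & A_{l,K+1}&=2(p_w'-1)(2\xi_2+a),\\
A_{K+1,m}&=2(p_u'-1)(2\xi_1+1),\qquad & A_{K+1,K+1}&=2(p_u'-1)(2\xi_2+a-1).
\end{aligned}
\]
If $\rho(A)<1$, then $\Phi$ has exactly one global maximizer $z^*$ on $S_+$, and
$z^*\in S_{++}$. For every $z^0\in S_{++}$ the iterates $z^{k+1}=G^\Phi(z^k)$ converge
to $z^*$, and there is $R>0$ with
\[
\norm{z^k-z^*}_\infty\le R\,\rho(A)^k\qquad\text{for all }k\in\N.
\]
The same holds with $A$ replaced, in hypothesis and conclusion, by its lower right
block
\[
M=\begin{pmatrix}4(p_w'-1)\xi_1&2(p_w'-1)(2\xi_2+a)\\
2(p_u'-1)(2\xi_1+1)&2(p_u'-1)(2\xi_2+a-1)\end{pmatrix}.
\]
\end{thm}

\paragraph{Dependence on the number of classes:}
Passing to a principal submatrix does not increase the spectral radius of a
nonnegative matrix \cite[Section 8.1]{HJ}. Hence $\rho(A)\ge\rho(M)$ and
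$\rho(A)\ge4K(p_w'-1)\xi_1$. So, with the other parameters fixed, the condition
$\rho(A)<1$ fails for large $K$, whereas $M$ does not involve $K$. With
$D=\operatorname{diag}(p_w-1,p_u-1)$, the column sums of $DMD^{-1}$ are
$(8\xi_1+2)/(p_w-1)$ and $(8\xi_2+4a-2)/(p_u-1)$. Thus
\[
p_w>8\xi_1+3\qquad\text{and}\qquad p_u>8\xi_2+4a-1
\]
ensure $\rho(M)<1$, and so global optimality, for every number of classes.

\paragraph{Proof strategy:}
Lemma \ref{lem:fixed} shows that every maximizer is a positive fixed point of
$G^\Phi$. Lemma \ref{lem:step} compares two points by two numbers, one for each
layer, and shows that $G^\Phi$ multiplies this pair by at most $M$. It follows that
each maximizer attracts every sequence of iterates, which gives both the rate and
the uniqueness.

\section{From maximizers to fixed points}

As $\alpha_l\ge1$, the function $\Phi$ is continuously differentiable on $V_+$,
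boundary included. The derivative of the $i$-th bracket in \eqref{eq:Phi} with
respect to $f_r(x^i)$ is
\begin{equation}\label{eq:c}
c_{ir}=\delta_{y_ir}-\frac{e^{f_r(x^i)}}{\sum_je^{f_j(x^i)}}+1
=\delta_{y_ir}+\frac{\sum_{j\ne r}e^{f_j(x^i)}}{\sum_je^{f_j(x^i)}},
\end{equation}
where $\delta$ is the Kronecker symbol. The second form, which has no subtraction,
is the one we use. With the convention $0^0=1$, the chain rule gives
\begin{equation}\label{eq:grad}
\frac{\partial\Phi}{\partial w_{rl}}=\epsilon+\frac1n\sum_ic_{ir}\,(ux^i)_l^{\alpha_l},
\qquad
\frac{\partial\Phi}{\partial u_{lm}}=\epsilon+\frac1n\sum_{i,r}c_{ir}\,w_{rl}\,
\alpha_l\,(ux^i)_l^{\alpha_l-1}x^i_m.
\end{equation}
In particular, all partial derivatives are at least $\epsilon$ on $V_+$.

\begin{lem}\label{lem:fixed}
Every global maximizer $z^*$ of $\Phi$ on $S_+$ satisfies $z^*=G^\Phi(z^*)\in S_{++}$.
\end{lem}
\begin{proof}
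Let $B_+$ be the convex set obtained by replacing ``$=$'' with ``$\le$'' in the norm
constraints of $S_+$. Any point of $B_+$ can be moved into $S_+$ by increasing
entries, and this does not decrease $\Phi$. So $z^*$ maximizes $\Phi$ on $B_+$, and
therefore $\ps{\nabla\Phi(z^*)}{z-z^*}\le0$ for all $z\in B_+$. That is, $z^*$
maximizes the linear function $\ps{\nabla\Phi(z^*)}{\cdot\,}$ on $B_+$. By the
equality case of H\"older's inequality, for positive $g$ the only maximizer of
$\ps{g}{\cdot\,}$ on the unit $p$-ball is $P_p(g)$. Applying this to each block
$w_1,\dots,w_K,u$ gives $z^*=G^\Phi(z^*)$.
\end{proof}

\section{Contraction for neural networks}

Fix two points $z,\tilde z\in S_{++}$. We say that a nonnegative function $g$ of the
weights \emph{has spread} $\sigma\ge0$ if
\[
g(z)\le e^\sigma g(\tilde z)\qquad\text{and}\qquad g(\tilde z)\le e^\sigma g(z).
\]
This is an upper bound: $g$ then also has every larger spread. Constants have spread
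$0$. By adding, multiplying and taking powers of the defining inequalities, and by
$1-e^{-\sigma}\le\sigma$, we get four rules.
\begin{itemize}
\item[(a)] A sum of functions of spread $\sigma$ has spread $\sigma$.
\item[(b)] Spreads add under products, and under quotients with positive denominator.
\item[(c)] If $g$ has spread $\sigma$ and $q\ge0$, then $g^q$ has spread $q\sigma$.
\item[(d)] If $g$ has spread $\sigma$, then $g(z)-g(\tilde z)\le\sigma g(z)$, and
likewise with $z$ and $\tilde z$ exchanged.
\end{itemize}
For a column vector $\gamma=(s,t)\in\R_+^2$, we call $z$ and $\tilde z$
\emph{$\gamma$-close} if every $w_{rl}$ has spread $s$ and every $u_{lm}$ has
spread $t$.

\begin{lem}\label{lem:step}
If $z,\tilde z\in S_{++}$ are $\gamma$-close, then $G^\Phi(z)$ and $G^\Phi(\tilde z)$
are $M\gamma$-close.
\end{lem}
\begin{proof}
Let $\gamma=(s,t)$. The summand $w_{rl}(ux^i)_l^{\alpha_l}$ of $f_r(x^i)$ has spread
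$s+\alpha_lt$. It is at most $\rho_w(\rho_u\rho_x)^{\alpha_l}$ on $S_+$, because
$w_{rl}\le\rho_w$ and $u_{lm}\le\rho_u$ there. By (d), the values of $f_r(x^i)$ at $z$
and $\tilde z$ differ by at most
\[
\eta:=\sum_l(s+\alpha_lt)\,\rho_w(\rho_u\rho_x)^{\alpha_l}=\xi_1s+\xi_2t.
\]
This says that $e^{f_r(x^i)}$ has spread $\eta$. By \eqref{eq:c}, $c_{ir}$ has spread
$2\eta$, and so by \eqref{eq:grad}
\[
\begin{aligned}
\partial\Phi/\partial w_{rl}&\quad\text{has spread}\quad
2\eta+at=2\xi_1s+(2\xi_2+a)t,\\
\partial\Phi/\partial u_{lm}&\quad\text{has spread}\quad
2\eta+s+(a-1)t=(2\xi_1+1)s+(2\xi_2+a-1)t.
\end{aligned}
\]
Finally, if all entries of a positive vector $g$ have spread $\sigma$, then the
entries of $g^{p'-1}$ and its $p$-norm have spread $(p'-1)\sigma$, so the entries of
$P_p(g)$ have spread $2(p'-1)\sigma$. Hence \eqref{eq:G} multiplies the two spreads
above by $2(p_w'-1)$ and $2(p_u'-1)$ respectively. The result is $M\gamma$.
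\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\lambda$ be $\rho(A)$ or $\rho(M)$, and assume $\lambda<1$. Perron's theorem
\cite[Section 8.2]{HJ} states that the spectral radius of a positive square matrix
is an eigenvalue with a positive eigenvector. Take this eigenvector for $A$ or $M$
respectively, and let $\gamma$ consist of its last two entries. Dropping any other
terms, which are positive, from the last two rows of the eigenvalue equation gives
$M\gamma\le\lambda\gamma$.

By compactness, $\Phi$ has a maximizer $z^*$ on $S_+$. By Lemma \ref{lem:fixed}, it
lies in $S_{++}$ and is fixed by $G^\Phi$. Given $z^0\in S_{++}$, scale $\gamma$ up
until $z^0$ and $z^*$ are $\gamma$-close. By Lemma \ref{lem:step} and induction, $z^k$
and $z^*$ are $\lambda^k\gamma$-close. Rule (d), applied to each weight, gives
\[
\norm{z^k-z^*}_\infty\le R\,\lambda^k\qquad\text{with}\qquad
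R=\max\{\rho_w\gamma_1,\rho_u\gamma_2\}.
\]
In particular $z^k\to z^*$. By Lemma \ref{lem:fixed}, any maximizer may be taken as
$z^0$, and the sequence is then constant. So every maximizer equals $z^*$.
\end{proof}

As in \cite{GNH}, a valid constant $R$ can be computed after one step. If we scale
$\gamma$ so that $z^0$ and $z^1$ are $\gamma$-close, the same induction gives
$\norm{z^{k+1}-z^k}_\infty\le\lambda^k\max\{\rho_w\gamma_1,\rho_u\gamma_2\}$. Summing
the geometric series, we may take $R=\max\{\rho_w\gamma_1,\rho_u\gamma_2\}/(1-\lambda)$.

\subsection{Neural networks with several hidden layers}

This subsection is not needed for Theorem \ref{thm:main}. In \cite{GNH}, two hidden
layers are treated by computing all mixed second derivatives, and the extension to
greater depth is announced. The rules above handle all depths at once.

Let $n_0=d$. For $j\in[N]$, layer $j$ has weights $u^{(j)}\in\R_+^{n_j\times n_{j-1}}$,
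constrained by $\norm{u^{(j)}}_{p_j}=\rho_j>0$ with $p_j\in(1,\infty)$, and exponents
$\alpha_{jl}\ge1$ with $a_j=\max_l\alpha_{jl}$. The network is
\[
h^{(0)}=x,\qquad g^{(j)}=u^{(j)}h^{(j-1)},\qquad
h^{(j)}_l=\big(g^{(j)}_l\big)^{\alpha_{jl}},\qquad f(x)=w\,h^{(N)}.
\]
Define $S_+$, $S_{++}$, $\Phi$ and $G^\Phi$ as before, with one block for each
$u^{(j)}$ and with $\epsilon$ multiplying the sum of all weights. Let $\xi_1,\xi_2>0$
be any constants such that, on $S_{++}$, for all $r$ and all training inputs,
\begin{equation}\label{eq:xi}
\sum_lw_{rl}h^{(N)}_l\le\xi_1,\qquad\sum_l\alpha_{Nl}\,w_{rl}h^{(N)}_l\le\xi_2.
\end{equation}
For example, with $\theta_1=\rho_1\rho_x$ and
$\theta_{j+1}=\rho_{j+1}\sum_l\theta_j^{\alpha_{jl}}$ we have $g^{(j)}_l\le\theta_j$, so
one may take $\xi_1=\rho_w\sum_l\theta_N^{\alpha_{Nl}}$ and
$\xi_2=\rho_w\sum_l\alpha_{Nl}\theta_N^{\alpha_{Nl}}$. Consider the following linear
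forms in $\gamma=(s,t_1,\dots,t_N)$:
\[
E_0=0,\qquad E_j=a_j(t_j+E_{j-1}),\qquad\eta=\xi_1s+\xi_2(t_N+E_{N-1}).
\]
Define the matrix $M_N$, indexed by $0,\dots,N$, by
\[
(M_N\gamma)_0=2(p_w'-1)(2\eta+E_N),\qquad
(M_N\gamma)_j=2(p_j'-1)(2\eta+s+E_N-t_j)\quad(j\in[N]).
\]
It is positive, since the coefficients of $\eta$ are positive and those of $E_N-t_j$
are nonnegative.

\begin{thm}\label{thm:deep}
If $\rho(M_N)<1$, then $\Phi$ has exactly one global maximizer $z^*$ on $S_+$, and
$z^*\in S_{++}$. For every $z^0\in S_{++}$ there is $R>0$ such that the iterates of
$G^\Phi$ satisfy $\norm{z^k-z^*}_\infty\le R\,\rho(M_N)^k$ for all $k\in\N$.
\end{thm}
\begin{proof}
For each weight $\omega$ we have
$\partial\Phi/\partial\omega=\epsilon+\frac1n\sum_{i,r}c_{ir}\,\partial f_r(x^i)/\partial\omega$.
Fix $r$ and a training input, and put
$\kappa^{(j)}_l=\alpha_{jl}(g^{(j)}_l)^{\alpha_{jl}-1}$ and
$b^{(j)}_l=\partial f_r/\partial h^{(j)}_l$. Backpropagation reads
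\[
b^{(N)}_l=w_{rl},\qquad
b^{(j-1)}_m=\sum_lb^{(j)}_l\kappa^{(j)}_lu^{(j)}_{lm},\qquad
\frac{\partial f_r}{\partial u^{(j)}_{lm}}=b^{(j)}_l\kappa^{(j)}_lh^{(j-1)}_m,\qquad
\frac{\partial f_r}{\partial w_{ql}}=\delta_{qr}h^{(N)}_l.
\]
All these terms are nonnegative, so Lemma \ref{lem:fixed} holds with the same proof.

Suppose that the entries of $w$ have spread $s$ and those of $u^{(j)}$ have spread
$t_j$. By induction on $j$, $g^{(j)}_l$ has spread $t_j+E_{j-1}$ and $h^{(j)}_l$ has
spread $E_j$. So $\kappa^{(j)}_l$ has spread $(a_j-1)(t_j+E_{j-1})=E_j-E_{j-1}-t_j$. By
downward induction, $b^{(j)}_l$ has spread $s+E_N-E_j$, and hence
$\partial f_r/\partial u^{(j)}_{lm}$ has spread $s+E_N-t_j$.

The summand $w_{rl}h^{(N)}_l$ of $f_r$ has spread $s+\alpha_{Nl}(t_N+E_{N-1})$. By (d)
and \eqref{eq:xi}, $e^{f_r}$ has spread $\eta$, so $c_{ir}$ has spread $2\eta$. Thus the
entries of $\nabla_w\Phi$ have spread $2\eta+E_N$, and those of $\nabla_{u^{(j)}}\Phi$
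have spread $2\eta+s+E_N-t_j$. As $P_p$ multiplies spreads by $2(p'-1)$, Lemma
\ref{lem:step} holds with $M_N$ in place of $M$. The proof of Theorem \ref{thm:main}
now applies, with $\gamma$ a positive eigenvector of $M_N$ for $\rho(M_N)$.
\end{proof}

Theorems 4 and 5 of \cite{GNH} use constants satisfying \eqref{eq:xi} that come from
a separate H\"older estimate \cite[Lemma 6]{GNH}, which we neither use nor reprove.
With those constants, $M_1$ and $M_2$ are, up to the order of the layers, principal
submatrices of the matrices in these two theorems. So Theorem \ref{thm:deep} loses
nothing there either, in the hypothesis or in the rate.

\end{document}
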